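# A Zero–One Law and a Test-Algorithm for Fuzzy Discrete Event Systems with No Fully Observable Event

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fuzzy discrete event system, each event is observable to some degree. We determine when observing events almost surely suffices to control the system almost exactly, uniformly over strings of every length. The plant and the specification are max-min automata. Degrees of unobservability are read as upper bounds on the probabilities of losing reports, combined by either the minimum or the product. The closed loop uses the mean enabling degree.

Assuming that no event is fully observable, we prove a zero–one law. Either one supervisor realizes the specification with deviation $O(q)$, where $q$ bounds the loss probability, or every supervisor has deviation at least a fixed constant, however small $q$ is. A finite test decides which case holds. For the minimum, the test uses a rule known from two-variable first-order logic, and finite-state supervisors suffice. For the product, strictly more specifications can be realized, and each additional one needs infinite memory. We also show that a regular language can be recognized with bounded error from a fixed number of deletion-channel traces exactly when it is definable in two-variable first-order logic.

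## I. Introduction

A supervisor for a discrete event system (DES) watches the events of a plant and disables some of them so that a specification is met [1]. If every event is either always seen or never seen, the achievable specifications are described by the Controllability and Observability Theorem of Lin and Wonham [2].

Lin and Ying [3] introduced fuzzy discrete event systems (FDESs), and proposed that an event may be observable only to a degree. Supervisory control of FDESs with crisp observation was developed by Qiu [4] and by Cao and Ying [5]. Qiu and Liu [6] then sought an existence theorem and a test for supervisors when observability is graded. In their model every event of positive degree is always reported, and the degree only rescales the languages. As Remark 1 shows, their existence theorem is then satisfied only by specifications that never use a partly observable event.

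Lost reports have since been studied in two main ways. Robust and networked control require correctness under every pattern of losses [7]–[9], so the frequency of losses plays no role. Stochastic formulations fix an exact probabilistic model of the errors [10], [11], as does the work on reconstructing strings from randomly shortened copies [12]. To our knowledge, none of this work answers the basic question about degrees: **for which specifications does the control error tend to zero as the degrees of observability tend to one?** The question is not trivial, because a long run suffers arbitrarily many losses.

We answer it when no event is fully observable. We read a degree of unobservability as an upper probability, in the spirit of [13], and combine degrees by the minimum or the product. The minimum allows arbitrary correlation between losses. The product gives the local stochastic noise model of fault tolerance [14], which includes independent losses. The results are as follows.

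1. In each model the best deviation is either $O(q)$ or bounded away from zero, and a finite test decides which (Theorem 1).
2. The two tests differ in one rule. The product admits more specifications, but not for finite-state supervisors (Theorem 2 and Example 2).
3. The regular languages recognizable from a fixed number of deletion-channel traces are those of two-variable first-order logic, $\mathrm{FO}^2$ (Corollary 5).

The rule for the minimum is the one Place and Zeitoun use for covering by $\mathrm{FO}^2$ [15], following [16], [17]. Our estimator for that case adapts their factorization argument. Its connection with losses, the lower bounds and the whole product case are new. The main difficulty is that, in the product case, a supervisor must locate genuine changes of behavior among arbitrarily many false ones. We solve this by a multiscale argument (Lemma 2). The general idea that rare noise is sparse at all scales is due to Gács [18].

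Section II fixes notation, and Section III states the theorems. Section IV gives the test and applications. The main proofs are in the appendices.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\mathrm{alph}(w)$ for the set of letters of $w$. Logarithms are to base 2.

A max-min automaton $G$ over a finite event set $E$ has an initial vector, a matrix for each event, and finitely many marked vectors, all with entries in $[0,1]$. Its fuzzy state after a string $s$ is the max-min product of the initial vector with the matrices of $s$. Only finitely many fuzzy states are reachable. The value $\mathcal L_G(s)$ is the largest entry of that state. The value $\mathcal L_{G,m}(s)$ is its largest max-min product with a marked vector.

The specification is a fuzzy language $K\subseteq\mathcal L_{G,m}$, with prefix-closure $pr(K)(s)=\sup_tK(st)$. We assume that a max-min automaton $H$ marks $K$ and generates $pr(K)$, and that $pr(K)(\epsilon)=\mathcal L_G(\epsilon)>0$.

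As in [6], each event has a degree of uncontrollability $\Sigma_{uc}(\sigma)$ and a degree of observability $\Sigma_o(\sigma)=1-\Sigma_{uo}(\sigma)$. Let $\Gamma=\{\sigma:\Sigma_o(\sigma)>0\}$, and let $P:E^*\to\Gamma^*$ erase the other events.

If $X$ is a set of positions of a word $w$, the *trace* $w\setminus X$ is obtained by deleting those positions.

**Definition 1.** A random set $X$ is *$q$-sparse* if $\Pr(i\in X)\le q$ for every $i$. It is *$q$-spread* if $\Pr(Y\subseteq X)\le q^{|Y|}$ for every set $Y$.

**Lemma 1.**

(a) If $X$ is $q$-spread and $X'$ is $r$-spread conditionally on $X$, then $X\cup X'$ is $(q+r)$-spread.

(b) Let $I_1,\dots,I_n$ be disjoint. Let $\mathcal F_i$ be a family of subsets of $I_i$ that supports no $r$-spread law. If $X$ is $q$-spread, then $\{i:X\cap I_i\in\mathcal F_i\}$ is $(q/r)$-spread.

*Proof.* For (a), $\Pr(Y\subseteq X\cup X')\le\sum_{Y'\subseteq Y}q^{|Y'|}r^{|Y\setminus Y'|}$.

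For (b), assume $q\le r$. We show by induction on $|J|$ that
$$\Pr(Y\subseteq X,\ X\cap I_i\in\mathcal F_i\text{ for all }i\in J)\le q^{|Y|}(q/r)^{|J|}$$
whenever $Y$ avoids $\bigcup_{i\in J}I_i$. Suppose this fails, condition on the event, and take $i\in J$. By the bound for $J\setminus\{i\}$, each nonempty $Y'\subseteq I_i$ lies in $X$ with conditional probability at most $q^{|Y'|}r/q\le r^{|Y'|}$. This gives an $r$-spread law on $\mathcal F_i$, a contradiction. ∎

## III. Controllability and Observability Theorem

Let $\otimes$ be the minimum $\wedge$ or the product $\times$.

**Definition 2.** A *$\otimes$-environment* assigns to each $s\in E^*$ a random set $X_s$ of lost positions of $P(s)=\sigma_1\cdots\sigma_n$. The laws are consistent under taking prefixes, and
$$\Pr(Y\subseteq X_s)\le\bigotimes_{i\in Y}\Sigma_{uo}(\sigma_i)\qquad(\emptyset\ne Y\subseteq[n]).\tag{1}$$

A law satisfying (1) for a single string $s$ extends to an environment: use it on the common prefix with $s$, and lose nothing afterwards.

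**Definition 3.** A *supervisor* assigns to each $z\in\Gamma^*$ and $\sigma\in E$ an enabling degree $S(z)(\sigma)\in[\Sigma_{uc}(\sigma),1]$. It is *finite-state* if a deterministic finite automaton with output computes it. In a given environment the closed loop is defined by $\mathcal L_S(\epsilon)=\mathcal L_G(\epsilon)$,
$$\mathcal L_S(s\sigma)=\min\{\mathcal L_S(s),\ \mathcal L_G(s\sigma),\ \mathbb E\,S(P(s)\setminus X_s)(\sigma)\},\tag{2}$$
and $\mathcal L_{S,m}=\min\{\mathcal L_S,\mathcal L_{G,m}\}$. The *deviation* $\mathrm{dev}_\otimes(S)$ is the supremum of $|\mathcal L_S(s)-pr(K)(s)|$ and $|\mathcal L_{S,m}(s)-K(s)|$ over all strings and all $\otimes$-environments.

For a supervisor with values 0 and 1, the expectation in (2) is the probability that $\sigma$ is enabled after $s$. The deviation thus concerns individual decisions, not the probability of an entire run without a mistake. A supervisor with deviation $\varepsilon$ is nonblocking up to $2\varepsilon$, in the sense that $|\mathcal L_S-pr(\mathcal L_{S,m})|\le2\varepsilon$.

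**Remark 1.** Let $D(P(s))$ be the least degree of observability in $P(s)\neq\epsilon$. The closedness condition of [6, Definition 8] gives $K(st)\le D(P(s))\,pr(K)(s)$ for every $t$. Hence $pr(K)(s)\le D(P(s))\,pr(K)(s)$. So $pr(K)(s)=0$ whenever $s$ contains an event of degree strictly between 0 and 1. This is why we let the degrees act on the reports.

**Definition 4.** $K$ is *closed* if $K=\min\{pr(K),\mathcal L_{G,m}\}$. It is *controllable* if, for all $s$ and $\sigma$,
$$\min\{pr(K)(s),\Sigma_{uc}(\sigma),\mathcal L_G(s\sigma)\}\le pr(K)(s\sigma).$$

Let $Q$ be the set of pairs of fuzzy states of $G$ and $H$ reached by strings $s$ with $pr(K)(s)>0$. Let $p_0$ be the initial pair. If $s$ reaches $p$, put
$$k(p)=pr(K)(s),\qquad k(p,\sigma)=pr(K)(s\sigma),\qquad l(p,\sigma)=\mathcal L_G(s\sigma).$$
For $a\in\Gamma$, let $M(a)\subseteq Q^2$ consist of the pairs joined by a string in $(E\setminus\Gamma)^*a$. Extend $M$ to words by composing relations.

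A *type* is a pair $(C,R)$ with *alphabet* $C\subseteq\Gamma$ and *relation* $R\subseteq Q^2$. Types form a finite monoid under $(C,R)(C',R')=(C\cup C',RR')$. Write $(C,R)\le(C',R')$ if $C=C'$ and $R\subseteq R'$. Put
$$\langle w\rangle=(\mathrm{alph}(w),M(w)),\qquad \top_C=\Big(C,\bigcup_{u\in C^*}M(u)\Big).$$
Let $\mathrm{Est}(C,R)$ be the set of states of $Q$ reachable by $(E\setminus\Gamma)^*$ from $\{p:(p_0,p)\in R\}$. Thus $\mathrm{Est}\langle w\rangle$ is the classical state estimate.

**Definition 5.** $\mathcal S_\otimes$ is the least monoid of types that contains every $\langle w\rangle$ and obeys the corresponding rule:

- For $\wedge$: if it contains idempotents $e,f$ with the same alphabet $C$, it contains $e\top_Cf$.
- For $\times$: if it contains an idempotent $e$ with alphabet $C$, it contains $e\top_Ce$.

Clearly $\mathcal S_\times\subseteq\mathcal S_\wedge$. If a member has its alphabet inside $C$, its relation lies inside that of $\top_C$.

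**Definition 6.** $K$ is *$\otimes$-observable* if, for all $\tau\in\mathcal S_\otimes$, all $p,p'\in\mathrm{Est}(\tau)$ and all $\sigma\in E$,
$$\min\{k(p),\,k(p',\sigma),\,l(p,\sigma)\}\le k(p,\sigma).\tag{3}$$

**Example 1.** Let a crisp plant generate and mark $\{a,b,d\}^*$. Let $\Gamma=\{a,b\}$, with loss bounds at most $q$, and let only $d$ be controllable.

Suppose first that $d$ is allowed exactly when the latest event of $\Gamma$ is $a$. No supervisor is correct under every pattern of losses, since $ab$ can look like $a$. Yet trusting the latest report gives deviation at most $q$.

Suppose instead that $d$ is allowed exactly after an even number of $a$'s. This specification is classically observable. But $e=\langle aa\rangle$ is idempotent, and $\mathrm{Est}(e\top_{\{a\}}e)$ contains both parities. So (3) fails.

Let $\Delta$ be the least positive difference between numbers among $0$, $1$ and the values of $K$, $\mathcal L_G$, $\mathcal L_{G,m}$ and $\Sigma_{uc}$.

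**Theorem 1 (Controllability and Observability Theorem).** Let $\otimes\in\{\wedge,\times\}$.

1. Suppose $K$ is controllable, $\otimes$-observable and closed. Then there are a supervisor $S$ and a constant $c$, depending on $\Sigma_o$ only through $\Gamma$, such that
$$\mathrm{dev}_\otimes(S)\le c\,\max_{\sigma\in\Gamma}\Sigma_{uo}(\sigma).$$
For $\otimes=\wedge$, the supervisor can be chosen finite-state.
2. Suppose one of the three conditions fails, and $\Sigma_o(\sigma)<1$ for every $\sigma$. Then $\mathrm{dev}_\otimes(S)\ge\Delta/2$ for every supervisor $S$.

For crisp languages and crisp controllability, $\Delta/2=1/2$. If such a $K$ is controllable and closed, deviation $1/2$ is reached by ignoring all reports and enabling each controllable event to degree $1/2$. So when (3) fails, an arbitrarily small loss rate makes the reports worthless in the worst case.

**Theorem 2.** Suppose $K$ is not $\wedge$-observable, and $\Sigma_o(\sigma)<1$ for every $\sigma$. Then $\mathrm{dev}_\times(S)\ge\Delta/2$ for every finite-state supervisor $S$.

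*Proof of both theorems.* See Appendix A. ∎

## IV. Testing and Realization of Supervisors

### A. The Test-Algorithm

*Step 1.* Compute the reachable pairs of fuzzy states, as in [6]. Check controllability and closedness on them.

*Step 2.* Start from the identity and the types $\langle a\rangle$, $a\in\Gamma$. Apply multiplication and the rule of Definition 5 until no new type appears.

*Step 3.* Check (3) for every type obtained.

**Remark 2.** There are at most $2^{|\Gamma|+|Q|^2}$ types, so Steps 2 and 3 take $|E|\,2^{O(|\Gamma|+|Q|^2)}$ operations.

The test is exact because $\mathcal S_\otimes$ describes precisely what can be learned from a trace. The next two propositions say this. They hold for any finite set $Q$ and any relations $M(a)$. In them, *$q$-admissible* means $q$-sparse for $\wedge$ and $q$-spread for $\times$.

**Proposition 3.** There are a map $\Phi:\Gamma^*\to\mathcal S_\otimes$ and a constant $c$ such that, for every $q$, every word $w$ and every $q$-admissible $X$,
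$$\Pr\big(\langle w\rangle\le\Phi(w\setminus X)\big)\ge1-cq.$$
For $\otimes=\wedge$, a finite automaton computes $\Phi$.

**Proposition 4.** Let $q>0$.

(a) Let $(C,R)\in\mathcal S_\otimes$. For each $t\in R$ there are a word $w_t$, with alphabet $C$ and $t\in M(w_t)$, and a $q$-admissible $X_t$, such that all the traces $w_t\setminus X_t$ have the same law.

(b) Let $(C,R)\in\mathcal S_\wedge$, and let $\psi$ be a morphism from $\Gamma^*$ to a finite monoid. There are words $w_t$ as in (a) and $q$-spread sets $X_t$ such that $\psi(w_t\setminus X_t)$ is a constant independent of $t$.

*Proof.* See Appendix B for Proposition 4, and Appendices C and D for Proposition 3. ∎

When the test succeeds, the supervisor of Theorem 1 is
$$S(z)(\sigma)=\max\big(\{\Sigma_{uc}(\sigma)\}\cup\{k(p',\sigma):p'\in\mathrm{Est}\,\Phi(z)\}\big).\tag{4}$$

### B. Applications

**Example 2.** A crisp plant has states $0$, $1,\dots,5$ and $1',\dots,5'$, all marked. It has the cycles
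$$1\xrightarrow{a}2\xrightarrow{b}1,\qquad 3\xrightarrow{a}4\xrightarrow{a}5\xrightarrow{b}3,$$
and the same cycles on the primed states. It also has
$$0\xrightarrow{u}1,\qquad 0\xrightarrow{v}1',\qquad 1\xrightarrow{u}3,\qquad 1'\xrightarrow{b}3',$$
and a loop $d$ at each of $3$ and $3'$. Let $\Gamma=\{a,b\}$, with degrees below 1, and let only $d$ be controllable. The specification forbids $d$ at $3'$. The supervisor must therefore distinguish
$$(ab)^*(aab)^*\quad\text{from}\quad(ab)^*\,b\,(aab)^*.$$

Let $e,f$ be the idempotent powers of $\langle ab\rangle$ and $\langle aab\rangle$. Then $\mathrm{Est}(e\top_\Gamma f)$ contains $3$ and $3'$. So $K$ is not $\wedge$-observable.

Now let $e=\langle w\rangle$ be any idempotent, with $w\ne\epsilon$ and alphabet $C$. Each pair in an idempotent relation factors through a state related to itself. Hence each pair of $e\top_Ce$ passes through states $r,r'$ at which $w$ labels closed walks, with $r'$ reachable from $r$. Distinct rotations of $ab$ and $aab$ have no common power, so $r=r'$. Thus $e\top_Ce=e$, and $\mathcal S_\times$ consists of the types $\langle w\rangle$ alone. The two languages are disjoint, so $K$ is $\times$-observable.

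By Theorems 1 and 2, some supervisor has $\mathrm{dev}_\times=O(q)$, while every finite-state supervisor has $\mathrm{dev}_\times\ge1/2$.

The second application concerns the *deletion channel*, which deletes letters independently with probability $q$. We use the theorem of Thérien and Wilke [16], in a form found in [19]. A regular language is definable in $\mathrm{FO}^2$ if and only if its syntactic morphism identifies $xux$ with $x$ whenever the image of $x$ is idempotent and $\mathrm{alph}(u)\subseteq\mathrm{alph}(x)$.

**Corollary 5.** For a regular language $L$, the following are equivalent.

1. $L$ is definable in $\mathrm{FO}^2$.
2. Membership in $L$ can be decided from one trace with error $O(q)$, uniformly over all words and all $q$-sparse deletions.
3. For some $q\in(0,1)$, $N$ and $\varepsilon>0$, membership of every word can be decided with error at most $1/2-\varepsilon$ from $N$ independent deletion-channel traces.

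*Proof.* Assume 1, and take $M$ from the minimal automaton of $L$. For idempotents $e=\langle x\rangle$ and $f=\langle y\rangle$ with alphabet $C$, and for $u\in C^*$, we have $e\langle u\rangle f=efe\langle u\rangle f=ef$. So $\mathcal S_\wedge$ contains only the types $\langle w\rangle$. Their relations are total functions, so $\le$ is equality, and Proposition 3 gives 2. Clearly 2 implies 3.

If 1 fails, there are $x,u$ as in the cited theorem and words $\alpha,\beta$ such that exactly one of $\alpha x\beta$ and $\alpha xux\beta$ is in $L$. Replacing $x$ by a power, assume that $u$ is a subsequence of $x$. Compare $\alpha x^{n+2}\beta$ with $\alpha x^iux^{n+1-i}\beta$, where $i$ is uniform in $[n]$.

Reveal the $N$ traces factor by factor, which can only help a test. Every tuple of traces of $u$ has positive probability for $x$. The likelihood ratio is therefore an average of $n$ independent copies of a bounded variable with mean 1. The total variation distance tends to zero, and 3 fails. ∎

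## V. Concluding Remarks

When no event is fully observable, we have decided exactly when rare losses cause only a small control error, in both the minimum and the product model. We have also determined when finite memory suffices.

Three questions remain. If some events are fully observable, our conditions are still sufficient, but we have no exact criterion. The same holds if losses are known to be exactly independent: apart from Corollary 5, our lower bounds use correlated losses. Finally, the constant $c$ is very large, and for the product we obtain $\Phi$ by an existence argument. Efficient supervisors for that case are worth seeking.

## Appendix A. Proofs of Theorems 1 and 2

*Sufficiency.* Let $q=\max_{\sigma\in\Gamma}\Sigma_{uo}(\sigma)$, and define $S$ by (4). Suppose $s$ reaches $p\in Q$, and let $z=P(s)\setminus X_s$. By Proposition 3, $p\in\mathrm{Est}\,\Phi(z)$ with probability at least $1-cq$. On this event $S(z)(\sigma)\ge k(p,\sigma)$, so
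$$\mathbb E\,S(z)(\sigma)\ge k(p,\sigma)-cq.$$
If $k(p,\sigma)<\min\{k(p),l(p,\sigma)\}$, controllability and (3) give $S(z)(\sigma)=k(p,\sigma)$ on the same event. In that case
$$\mathbb E\,S(z)(\sigma)\le k(p,\sigma)+cq.$$

We deduce $|\mathcal L_S-pr(K)|\le cq$ by induction on length. The lower bound at $s\sigma$ follows from the first inequality, and is trivial if $pr(K)(s)=0$. If $pr(K)(s\sigma)=\min\{pr(K)(s),\mathcal L_G(s\sigma)\}$, the upper bound follows from the first two terms of (2). Otherwise it follows from the second inequality. Closedness then gives $|\mathcal L_{S,m}-K|\le cq$.

*Necessity.* Suppose $\mathrm{dev}_\otimes(S)<\Delta/2$. Both $K$ and $\min\{pr(K),\mathcal L_{G,m}\}$ differ from $\mathcal L_{S,m}$ by less than $\Delta/2$. So they are equal. Also
$$pr(K)(s\sigma)+\tfrac\Delta2>\mathcal L_S(s\sigma)>\min\{pr(K)(s),\Sigma_{uc}(\sigma),\mathcal L_G(s\sigma)\}-\tfrac\Delta2,$$
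which gives controllability.

Suppose (3) fails at $\tau,p,p',\sigma$, and let $\alpha$ be its left side. Apply Proposition 4(a) with a positive $q$ below all the degrees of unobservability. It yields strings $s,s'$ reaching $p,p'$, and an environment for each, in which their traces have the same law. Let $\beta$ be the common mean enabling degree of $\sigma$.

In the environment for $s'$ we have $\beta\ge\mathcal L_S(s'\sigma)>\alpha-\Delta/2$. In the environment for $s$, equation (2) then gives
$$\mathcal L_S(s\sigma)>\alpha-\Delta/2\ge pr(K)(s\sigma)+\Delta/2,$$
a contradiction.

For Theorem 2, repeat this argument with Proposition 4(b), taking for $\psi$ the transition morphism of the supervisor. ∎

## Appendix B. Proof of Proposition 4

We use induction on the construction of the type, for all $q>0$ at once. For $\langle w\rangle$, delete nothing. For a product of types, concatenate the words and delete independently.

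It remains to treat $e\top_Cf$. We may assume that its alphabet and relation are nonempty. Number its pairs $t=1,\dots,n$. Each factors into a pair of $e$, a pair of $M(u_t)$ for some $u_t\in C^*$, and a pair of $f$.

Call the words supplied by induction for $e$ and $f$ *$e$-blocks* and *$f$-blocks*. Since $e$ and $f$ are idempotent, we can take for $w_t$ any prescribed positive number of suitable $e$-blocks, then $u_t$, then any prescribed positive number of suitable $f$-blocks.

A block is treated *normally* if its inductive deletion is applied to it, independently of everything else. In (a) this produces a sample of a fixed law, $\zeta$ for $e$-blocks and $\zeta'$ for $f$-blocks. Write $\zeta^r$ for the concatenation of $r$ independent samples. Each block has alphabet $C$, so $\ell$ consecutive blocks can also be reduced to any word over $C$ of length at most $\ell$.

*Part (a) for $\wedge$.* Let $\ell\ge1$ bound the lengths of the blocks and of the $u_t$. Put $\lambda=3n\ell+1$ and $N=\lambda^J$. Give $w_t$ exactly $N$ blocks on each side, numbered outwards from $u_t$. Choose $r$ uniformly from $\{1,\lambda,\dots,\lambda^{J-1}\}$.

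Reduce the left blocks numbered $r+1,\dots,\lambda r$ to a sample of $\prod_{t'<t}\zeta^ru_{t'}\zeta'^{\,r}$. Reduce the corresponding right blocks to a sample of $\prod_{t'>t}\zeta^ru_{t'}\zeta'^{\,r}$. These words have length at most $(\lambda-1)r$, so this is possible. Treat all other blocks normally. The trace is distributed as
$$\zeta^{N-\lambda r}\Big(\prod_{t'=1}^n\zeta^ru_{t'}\zeta'^{\,r}\Big)\zeta'^{\,N-\lambda r},$$
whatever $t$ is. The ranges $(r,\lambda r]$ are disjoint, so the deletion is $(q+1/J)$-sparse.

*Part (a) for $\times$.* Here $e=f$. Grouping blocks, assume that each block contains every $u_t$ as a subsequence. Let $b$ be the largest block length.

From $2N^2+N+1$ blocks we produce $\zeta^{N^2}u_{t'}\zeta^{N^2}$ as follows. Choose $i$ uniformly from $\{0,\dots,N\}$, and reduce block $N^2+i+1$ to $u_{t'}$. Erase $i$ uniformly chosen blocks before it and $N-i$ after it. Treat the rest normally. By Lemma 1(a), the set of exceptional blocks is $(2/N)$-spread. The set of their letters is therefore $(2/N)^{1/b}$-spread.

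Let $w_t$ consist of one such group for each $t'\ne t$, in order. In place $t$, put $N^2$ normal blocks, then $u_t$, then $N^2$ normal blocks. The trace is distributed as $\prod_{t'}\zeta^{N^2}u_{t'}\zeta^{N^2}$. The deletion is $(q+(2/N)^{1/b})$-spread.

*Part (b).* Normal blocks have constant images $\mu$ and $\nu$ under $\psi$. Grouping blocks, assume that $\mu$ and $\nu$ are idempotent. Choose $v_t\in C^*$ with $\psi(v_t)=\mu\psi(u_t)\nu$. Grouping again, assume that each block contains $v_1\cdots v_n$ as a subsequence.

Give $w_t$ exactly $N+2$ blocks on each side. Reduce a uniformly chosen interior left block to $v_1\cdots v_{t-1}$. Independently, reduce a uniformly chosen interior right block to $v_{t+1}\cdots v_n$. Treat the rest normally. The trace has image $\psi(v_1\cdots v_n)$. The deletion is $(q+N^{-1/b})$-spread, where $b$ is the largest block length.

In all three cases the final parameter can be made arbitrarily small. ∎

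## Appendix C. Proof of Proposition 3

We define $\Phi$ on the words with alphabet $C$ by induction on $|C|$, starting from $\Phi(\epsilon)=\langle\epsilon\rangle$. A word over $C$ is *deficient* if it misses a letter of $C$.

### 1) The minimum

We arrange that $\langle w\rangle\le\Phi(w)$, and that $\Phi(w\setminus X)=\Phi(w)$ whenever $X$ avoids a bounded set of *protected* positions of $w$. A union bound then proves the proposition.

Write $w=v_1a_1\cdots v_na_nv$, where $v$ is deficient and each $v_ia_i$ is the shortest prefix of the remainder with alphabet $C$. Let $\tau_i=\Phi(v_i)\langle a_i\rangle$ and $\kappa=|\mathcal S_\wedge|+1$.

If $n<2\kappa$, put $\Phi(w)=\tau_1\cdots\tau_n\Phi(v)$. Protect the $a_i$ and the protected positions of the deficient factors.

If $n\ge2\kappa$, two of the products $\tau_1\cdots\tau_i$ with $i\in[\kappa]$ coincide. Their common value $\pi$ satisfies $\pi=\pi e$ for an idempotent $e\in\mathcal S_\wedge$ with alphabet $C$. The symmetric factorization from the right gives $\pi'=f\pi'$ for a disjoint suffix. Make these choices by a fixed rule depending only on the types, and put
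$$\Phi(w)=\pi\top_C\pi'=\pi(e\top_Cf)\pi'.$$
Protect the first $2\kappa$ left factors and the first $\kappa$ right factors as before.

Types record alphabets. So a deletion avoiding the protected positions preserves the factors used and their types. By induction, every fibre of $\Phi$ is regular. ∎

### 2) The product

We need a lemma on sequences, proved in Appendix D. Let $V$ be a finite set of labels and $h\ge1$ an integer. Positions in sequences over $V$ are called *sites*.

Let $x\in V^n$ and $Z\subseteq[n]$. A sequence $y\in V^{n'}$ is a *copy of $(x,Z)$* via a nondecreasing map $\varphi:[n']\to[n]$ if:

- every site of $x$ has at most $h$ preimages;
- every site $i\notin Z$ has exactly one preimage, and its label is $x_i$.

Suppose $y$ is a copy of each of $(x^1,Z^1),\dots,(x^m,Z^m)$. A site $t$ of $y$ is *clean* if $\varphi^j(t)\notin Z^j$ for all $j$. A *chain* is an increasing sequence of clean sites in which successive sites are adjacent or have equal labels.

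**Lemma 2.** Given $V,h,m$ and $\delta>0$, there is $\eta>0$ with the following property. For every $x$, certain sets $Z$ that avoid the first and last site can be declared *good*, so that:

(a) every $\eta$-spread set is good with probability at least $1-\delta$;

(b) if $y$ is a copy of $m$ pairs $(x^j,Z^j)$ with each $Z^j$ good for $x^j$, then a chain joins the first and last sites of $y$.

From now on $\mathcal S=\mathcal S_\times$ and $m=|Q|^2$.

**Step 1: stable estimators for deficient words.** Fix $\delta'>0$. We construct maps $\Phi_1,\dots,\Phi_N$ from deficient words to $\mathcal S$, with $\langle v\rangle\le\Phi_k(v)$. For each $v$, all but $\delta'N$ indices $k$ will be *stable*, and each stable index will satisfy
$$\Pr\big(\Phi_k(v\setminus X)\ne\Phi_k(v)\big)\le c'q\tag{5}$$
for all $q$-spread $X$. The constant $c'$ is independent of $v$.

For a set $F$ of deficient words, let $\Diamond_rF$ consist of the deficient $v$ for which some $r$-spread $X$ has $v\setminus X\in F$ surely. Let $\Box_rF$ be the complement of $\Diamond_r(F^c)$. Lemma 1 gives $\Diamond_r\Diamond_{r'}F\subseteq\Diamond_{r+r'}F$, and
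$$v\notin\Diamond_rF\ \Longrightarrow\ \Pr(v\setminus X\in F)\le q/r\quad\text{for $q$-spread }X.\tag{6}$$

For $t\in Q^2$, let $G_t$ be the set of deficient $z$ such that the relation of $\Phi(z)$ contains $t$. By induction there is $r_0>0$ such that $t\in M(v)$ implies $v\in\Box_{r_0}G_t$. Take $N\ge2m/\delta'$ and a small $s>0$. For $0\le k\le N+1$, put
$$s_k=3^ks,\qquad r_k=r_0-3ks,\qquad F_t^k=\Diamond_{s_k}\Box_{r_k}G_t,\qquad T_k(v)=\{t:v\in F_t^k\}.$$
The sets $T_k(v)$ increase with $k$ and contain $M(v)$. We claim that
$$\Diamond_sF_t^k\subseteq F_t^{k+1},\qquad F_t^k\subseteq\Box_sF_t^{k+1}.\tag{7}$$

The first inclusion is immediate. For the second, let $X$ witness $v\in F_t^k$. Suppose an independent $s$-spread $X'$ has $v\setminus X'\notin F_t^{k+1}$ surely. Consider the event $v\setminus(X\cup X')\in\Box_{r_{k+1}}G_t$. Given $X'$, it has probability at most $1/3$, by (6). Given $X$, its complement has probability at most $1/3$, because $v\setminus X\notin\Diamond_{3s}\Diamond_{r_{k+1}}(G_t^c)$. This is a contradiction.

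Next, let $X$ be the union of independent witnesses for all $t\in T_{N+1}(v)$. If $s$ is small enough, independently of $v$, then (6) and the induction hypothesis apply. They show that, with positive probability, $z=v\setminus X$ lies in all these $G_t$ and satisfies $\langle v\rangle\le\Phi(z)$. Thus $(\mathrm{alph}(v),T_k(v))$ has an upper bound in $\mathcal S$. Let $\Phi_k(v)$ be one, chosen as a function of that pair.

Call $k\in[N]$ stable for $v$ if $T_{k-1}(v)=T_{k+1}(v)$. At most $2m$ indices are unstable. By (6) and (7), inequality (5) holds with $c'=m/s+|C|$.

**Step 2: a local factorization.** A position of a word over $C$ is *principal* if all other letters of $C$ occur between it and the previous occurrence of its letter. If there is no previous occurrence, they must occur before it.

A factor with alphabet $C$ contains a principal position, namely the place where its last new letter appears. A deficient factor contains at most $|C|-1$, since two principal positions with the same letter enclose all the other letters.

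Cutting after the principal positions gives $w=v_1a_1\cdots v_na_n$, with each $v_i$ deficient and $a_n=\epsilon$. Call the factors $v_ia_i$ *units*. Any $|C|$ consecutive units before the last together have alphabet $C$.

In each unit, protect $a_i$ and the first and last occurrence of each letter in $v_i$. Suppose $X$ avoids the protected positions of units $i-|C|,\dots,i$, ignoring indices out of range. Then a surviving position of unit $i$ is principal in $w\setminus X$ exactly when it is principal in $w$.

Indeed, a position of $v_i$ that is not the first occurrence of its letter there is principal in neither word. For any other position of the unit, the previous occurrence of its letter, if any, is protected. Each letter occurring in between, or before if there is no previous occurrence, has a protected occurrence there.

**Step 3: typical deletions.** Let $\mathrm{alph}(w)=C$. Give the units independent uniform indices $k_i\in[N]$. Put $k_i'=k_i$ if $k_i$ is stable for $v_i$, and otherwise choose $k_i'$ uniformly among the stable indices. Then $k_i'$ is independent of whether $k_i$ is stable.

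Assign unit $i$ the type $\Phi_{k_i'}(v_i)\langle a_i\rangle$. Call the unit *intact* if $k_i$ is stable, $X$ avoids its protected positions, and $\Phi_{k_i'}(v_i\setminus X)=\Phi_{k_i'}(v_i)$.

Put $\kappa=|C||\mathcal S|$. Let $x_i$ be the list of types of units $i,\dots,\min(i+2\kappa,n)$. Let $Z$ consist of the $i$ for which some unit in $[i-|C|-1,\,i+2\kappa]$ is not intact. Apply Lemma 2 with these lists as labels, $h=|C|$ and $\delta=1/(4m)$. The resulting $\eta$ does not depend on $\delta'$.

Let $X$ be $q_0$-spread, and condition on the $k_i'$. This fixes $x$. By (5) and Lemma 1, the set of units that are not intact is $\eta_0$-spread, with $\eta_0=\delta'+O(q_0)$.

The windows defining $Z$ have length $b=2\kappa+|C|+2$. Any set $Y$ of sites has at least $|Y|/b$ members with disjoint windows. So $Z$ is $(b\eta_0)^{1/b}$-spread. Choose $\delta'$, and then $q_0\le1/(2|C|)$, so that this parameter is at most $\eta$.

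Call a fixed set $X$ *typical for $w$* if $w\setminus X$ has alphabet $C$ and the probability, over the indices, that $Z$ is not good for $x$ is below $1/m$. By Markov's inequality, a $q_0$-spread set is typical with probability at least $1/4$.

**Step 4: a common upper bound.** Suppose $z=w^j\setminus X^j$ for $j\in[m]$, with each $X^j$ typical. We show that the types $\langle w^j\rangle$ have a common upper bound in $\mathcal S$.

Give the $n'$ units of $z$ independent uniform indices. A unit $va$ with index $k$ receives the type $\Phi_k(v)\langle a\rangle$. Call these types $\tau_1,\dots,\tau_{n'}$. Put $t^+=\min(t+2\kappa,n')$ and $y_t=(\tau_t,\dots,\tau_{t^+})$.

Let $\varphi^j$ send the last unit of $z$ to the last unit of $w^j$, and any other unit to the unit containing its final letter. The last unit of $w^j$ takes the index of the last unit of $z$. Any other unit whose final letter is principal in $z$ takes the index of the unit of $z$ ending there. The remaining units take fresh indices.

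For each $j$ these indices are independent and uniform. By typicality, we can fix an outcome in which every $Z^j$ is good.

By Step 2, $y$ is a copy of every $(x^j,Z^j)$. Moreover, if $t$ is clean, units $t,\dots,t^+$ of $z$ are the traces of consecutive units of each $w^j$, with the same assigned types. Lemma 2 gives a chain from $1$ to $n'$.

Call $t$ *marked* if
$$e\,\tau_t\cdots\tau_{t+\kappa-1}=\tau_t\cdots\tau_{t+\kappa-1}$$
for some idempotent $e\in\mathcal S$ with alphabet $C$. Let $t^*$ be the first marked site at or after $t$, or $n'+1$ if there is none. Put $W_t=\tau_{t^*}\cdots\tau_{t^+}$.

Suppose $y_t$ has full length $2\kappa+1$. Two of the products $\tau_{t+i|C|}\cdots\tau_{t+\kappa-1}$, for $0\le i\le|\mathcal S|$, coincide. Taking the idempotent power of the factor between them shows that $t^*<t+\kappa$. Hence $W_t$ is determined by $y_t$, and $eW_t=W_t$ for an idempotent $e$ as above.

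We prove the following along the chain: there is $\pi\in\mathcal S$ such that, for every $j$, the prefix $u$ of $w^j$ ending with unit $\varphi^j(t^+)$ satisfies $\langle u\rangle\le\pi W_t$. This holds at $t=1$. Let $t'$ follow $t$ in the chain.

- If $t'\le t^+$, the additional units lie in the window of the clean site $t'$. Replace $\pi$ by $\pi\tau_{t^*}\cdots\tau_{t'^*-1}$.
- If $t'>t^+$, then $y_t=y_{t'}$, and this label has full length. Write $W=W_t=W_{t'}=eW$. The type of the longer prefix is at most
$$\pi W\top_CW=\pi eW\top_CeW\le\pi(e\top_Ce)W.$$

At $t=n'$ we obtain the common upper bound.

Finally, fix $z$ with alphabet $C$, and consider all words $w$ that yield $z$ by a typical deletion. The union of their relations $M(w)$ is already attained by at most $m$ of them. So their types have a common upper bound in $\mathcal S$, which we take as $\Phi(z)$. If there is no such word, put $\Phi(z)=\langle z\rangle$.

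By Step 3, no $q_0$-spread deletion makes $\langle w\rangle\le\Phi(w\setminus X)$ fail surely. By Lemma 1(b), a $q$-spread deletion makes it fail with probability at most $q/q_0$. ∎

## Appendix D. Proof of Lemma 2

The idea is as follows. If no chain exists, then either some $Z^j$ is unusually dense near a place determined by $x^j$, or the obstruction splits into disjoint smaller ones. Each $x^j$ can predict the split at a constant cost per piece. Iterating shows that some $Z^j$ is improbable.

Fix a large constant $L_0$, depending on $h$, and put $A=3L_0+4h^2$. The *cut* $\gamma$ lies between sites $\gamma$ and $\gamma+1$, both of which are at distance 1 from it.

### 1) Tame sets

Let $x\in V^n$ and $U\subseteq V$. Give a site the score $2$ if its label is in $U$, and $-3$ otherwise. Fix a cut $\gamma_U\in\{0,\dots,n\}$ maximizing the score to its left. Labels outside $U$ then have proportion at most $2/5$ in every interval ending at this cut. They have proportion at least $2/5$ in every interval starting there.

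The cuts $\gamma_U$, and those defined in the same way after reversing $x$, are the *anchors*. An interval $I$ is *controlled* if all its sites are within distance $A|I|^2$ of one anchor. A set $Z$ is *tame* if $|Z\cap I|\le|I|/(1000h)$ for every controlled $I$. A tame set contains no site within distance $A$ of an anchor.

Define the polynomial
$$b_x(\xi)=\sum_{I\text{ controlled}}\ \sum_{\substack{Y\subseteq I\\ |Y|>|I|/(1000h)}}\ \prod_{i\in Y}\xi_i .$$
We identify a set with its indicator vector. Then $b_x(Z)\ge1$ unless $Z$ is tame. Also
$$b_x(\eta,\dots,\eta)\le2^{|V|+2}A\sum_{\ell\ge1}\ell^2\,2^\ell\,\eta^{\ell/(1000h)},$$
which tends to zero with $\eta$, uniformly in $x$.

Let $y$ be a copy of $(x,Z)$. An interval $J$ of $y$ *matches* an interval $I$ of $x$ if $\varphi(J)\subseteq I$ and $\varphi^{-1}(I\setminus Z)\subseteq J$. For example, $J$ matches its *image* $[\varphi(\min J),\varphi(\max J)]$, and $\varphi^{-1}(I)$ matches $I$.

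If $Z$ is tame and $I$ is controlled, the lengths of $I$ and $J$ agree within 1%. The proportions of any set of labels in them differ by at most $0.01$. Intervals adjacent to an anchor $\gamma$ are controlled. So distances from the corresponding cut $\hat\gamma=|\varphi^{-1}([\gamma])|$ of $y$ are preserved by $\varphi$ within 1%.

### 2) Reduction to a splitting claim

Let $y$ be a copy of the $m$ pairs $(x^j,Z^j)$. Given sets $U(1)\subseteq\dots\subseteq U(n')\subseteq V$, color site $t$ with 0 if $y_t\in U(t)$, and with 1 otherwise. Call these data a *barrier* if:

- each $\varphi^j$ preserves the first and the last site;
- the first color is 0 and the last is 1;
- no clean site of color 0 is directly followed by a clean site of color 1.

An interval of a barrier that starts with color 0 and ends with color 1 is again a barrier, with each $(x^j,Z^j)$ restricted to the image of the interval.

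**Claim.** There is a constant $c_*\ge1$ and, for every $x$, a measure $\rho_x$ of mass at most 1 on families of two or more disjoint intervals, with the following property. Every barrier with all $Z^j$ tame has a random family of two or more sub-barriers whose images under each $\varphi^j$ are disjoint. For each $j$, these images form any given family $\mathcal I$ with probability at most $c_*^{|\mathcal I|}\rho_{x^j}(\mathcal I)$.

Assume the claim. Take $\Lambda\ge\max\{9c_*^2,6/\delta\}$, and define recursively
$$f_x(\xi)=1+\Lambda^mb_x(\xi)+\sum_{\mathcal I}\rho_x(\mathcal I)\,3^{-|\mathcal I|}\prod_{I\in\mathcal I}f_{x|I}(\xi|I).$$
This polynomial is multilinear with nonnegative coefficients. Choose $\eta\le\delta/4$ so that $\Lambda^mb_x(\eta,\dots,\eta)\le1$ for all $x$. By induction, $f_x(\eta,\dots,\eta)\le3$. Hence $\mathbb Ef_x(Z)\le3$ for every $\eta$-spread $Z$.

Declare $Z$ good if it avoids the first and last site and $f_x(Z)<\Lambda$. Markov's inequality gives (a).

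For a barrier, let $F$ be the geometric mean of the $m$ numbers $f_{x^j}(Z^j)$. We show $F\ge\Lambda$ by induction on length. This is clear if some $Z^j$ is not tame. Otherwise, let $N$ be the size of the random family in the claim. Hölder's inequality gives
$$F\ \ge\ \mathbb E\Big[(3c_*)^{-N}\prod_{\text{sub-barriers}}F\Big]\ \ge\ \Big(\frac{\Lambda}{3c_*}\Big)^2\ \ge\ \Lambda .$$
So there is no barrier when all $Z^j$ are good.

Now let all $Z^j$ be good. Let $U(t)$ be the set of labels of the sites up to $t$ that are reached by chains from site 1. A clean site of color 0 is reached by a chain, and so is its successor if that is clean. If the last site were not reached, we would have a barrier. This proves (b).

### 3) Proof of the claim

Choose a cut $g$ of $y$ maximizing the number of 0's minus the number of 1's to its left. Sites $g$ and $g+1$ have colors 0 and 1. At least half of any interval starting at $g+1$ has color 1.

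Call a site *wrong* if it has color 1 and lies left of this cut, or has color 0 and lies right of it. Distances in $y$ are measured from this cut. Reversing the order and exchanging the colors preserves the hypotheses, so the two sides are symmetric.

**Weights.** Put
$$\theta(\ell,d)=\frac1d\Big(\frac\ell d\Big)^{1/\log\log d}.$$
For large $d$ and $1\le\ell\le d$, this function increases in $\ell$ and is at most $1/d$. It changes by a bounded factor if $d$ is multiplied by a number in $[1/4,4]$, or $\ell$ by a number in $[1/(4\log d),4]$. Moreover, $\sum_d\theta(d^{3/4},d)<\infty$.

Let $t$ be a wrong site at distance $d\ge L_0$. Let $J_t$ be a longest interval that contains $t$, has length at most $d/4$, and has at least $7/8$ of its sites wrong. Give $t$ the weight $\omega(t)=\theta(|J_t|,d)$. Other sites have weight zero.

**Bands.** A *band* is an interval $J$ on one side of the cut, with largest distance $d(J)$, such that $|J|\ge d(J)^{2/3}$ and all its distances are at least $\max\{L_0,d(J)/4\}$.

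Cut a band into $B=\lceil\log d(J)\rceil$ pieces whose lengths differ by at most one. A piece is *mixed* if each color fills at least $1/8$ of it. The band is *busy* if at least $B/8$ pieces are mixed. We use the following fact.

$(*)$ If a band $J$ is not busy and at least $0.39|J|$ of its sites are wrong, then at least $|J|/8$ of its sites have weight at least $c_1\theta(|J|,d(J))$. Here $c_1>0$ is a constant.

Indeed, mixed pieces contain at most $|J|/8$ wrong sites. So do the pieces with wrong proportion below $1/8$. Every other wrong site lies in a piece with wrong proportion above $7/8$, and that piece is a candidate for $J_t$.

In particular, there is a constant $c_0>0$ such that a band as in $(*)$ with $|J|\ge d(J)/2$ has total weight at least $c_0$.

Let $d_0$ be the largest $d\ge L_0$ such that the sites at distance at least $d$ have total weight at least $c_0$. Let $d_1$ be the largest $d(J)$ of a busy band. Each is zero if it does not exist.

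**Locating an anchor.** Fix $j$ and omit it from the notation. Put $U=U(g)$ and $\gamma=\gamma_U$.

We have $\hat\gamma\le g$. Otherwise, at least half of the sites in $(g,\hat\gamma]$ would have color 1, and hence labels outside $U$. But the matching interval of $x$, which ends at $\gamma$, has proportion at most $2/5$ of such labels.

Put $D=g-\hat\gamma$. If $D\ge2L_0$, the first $\lceil D/2\rceil$ sites after $\hat\gamma$ form a band. A proportion at least $0.39$ of them have labels outside $U$, and these are wrong. Either the band is busy or it has weight at least $c_0$. Therefore
$$D\le2\max\{L_0,d_0,d_1\}.$$
If $d_0=d_1=0$, then for every $j$ the sites $g$ and $g+1$ map to within distance $A$ of an anchor. Both would be clean, which is impossible in a barrier. Hence, for every $j$,
$$D\le2\max\{d_0,d_1\}.\tag{8}$$

In each of the following cases the random family is defined from the colored sequence $y$ alone. The dominating measure is defined from $x$ alone.

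**Case 1: $d_1\ge d_0$.** Take a busy band $J$ with $d(J)=d_1$, say on the right. Put $N=\lfloor B/32\rfloor\ge2$, and fix $2N$ pairwise nonadjacent mixed pieces. Choose one site in each, uniformly among those of color $0,1,0,1,\dots$ in turn. Consecutive pairs delimit $N$ sub-barriers. Their images are disjoint, since pieces are longer than $h$.

By (8), the image $I$ of $J$ lies within distance $4d_1\le2^{50N}$ of $\gamma$. It has length at least $|J|/h$. So it is controlled, and $|I|\le2|J|$.

Define a measure on families in $x$ as follows. Choose an anchor uniformly, and choose $N\ge2$ with weight $2^{-N}$. Choose uniformly an interval within distance $2^{50N}$ of the anchor. Choose uniformly a $2N$-subset of it, if there is one, and pair its sites consecutively.

This measure gives each $2N$-subset of $I$ mass at least $2^{-O(N)}(N/|J|)^{2N}$. Our random choice gives it probability at most $(16hB/|J|)^{2N}$. Since $B\le48N$, the ratio is $2^{O(N)}$.

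**Case 2: $d_0>d_1$.** The sites at distance at least $d_0$ have total weight between $c_0$ and $c_0+1$. Choose one of them, $t$, with probability proportional to its weight.

Say $t$ is on the right, at distance $d$. Choose $t'$ uniformly among the sites of color 1 in $(g,t-h]$. There are at least $d/3$ of these. The sub-barriers are $[1,t']$ and $[t,n']$, and their images are disjoint.

We now define weights in $x$, for each $U'\subseteq V$. Let $i$ be a site with $i-\gamma\ge L_0/2$. Consider the intervals that contain $i$, have length at most $(i-\gamma)/2$, and have at least $3/4$ of their labels in $U'$. Let $\ell_i$ be the maximum of their lengths and of $(i-\gamma)^{3/4}$. Put $\omega'(i)=\theta(\ell_i,i-\gamma)$.

For $i=\varphi(t)$ and $U'=U(\max J_t)$, we show that
$$\omega(t)\le c_2\,\omega'(i),\qquad\sum_{i'\ge i}\omega'(i')\le c_2,\tag{9}$$
where $c_2$ is a constant. By (8), $0.99d\le i-\gamma\le4d$.

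If $|J_t|\le d^{3/4}$, the first inequality follows from $\ell_i\ge(i-\gamma)^{3/4}$. Otherwise the image of $J_t$ is controlled. The wrong sites of $J_t$ have labels in $U'$, so this image is one of the intervals defining $\ell_i$. The first inequality follows again.

In the sum in (9), the sites with $i'-\gamma\le20d$ contribute a bounded amount. So do those with $\ell_{i'}=(i'-\gamma)^{3/4}$.

Consider any remaining site $i'$. Put $d'=i'-\gamma$, and let $I$ be the interval defining $\ell_{i'}$. It is controlled. Since $D\le d'/10$, the interval $J=\varphi^{-1}(I)$ has all its distances in $[0.39d',1.52d']$. Thus $J$ is a band beyond distance $d_0$, and it is not busy.

The band $J$ lies to the right of $J_t$, so its sites with labels in $U'$ are wrong. By $(*)$, it has at least $|I|/9$ sites of weight at least $c_3\omega'(i')$, for a constant $c_3>0$.

Fix $\lambda>0$. The remaining sites with $\omega'>\lambda$ are covered by their intervals $I$. A disjoint subfamily of these intervals covers at least a third of their union. So the number of these sites is at most 27 times the number of sites of $y$ that have distance at least $d_0$ and weight above $c_3\lambda$. Integrating over $\lambda$ bounds their contribution by $27(c_0+1)/c_3$. This proves (9).

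Define a measure on families in $x$ as follows. Take each anchor $\gamma$, each $U'$, and each $i$ satisfying the second inequality of (9). Give mass $\omega'(i)/(i-\gamma)$ to every family $\{[1,i_1],[i,n]\}$ with $\gamma<i_1<i$. The total mass is bounded.

Each pair $(t',t)$ is chosen with probability at most $3\omega(t)/(c_0d)$, and at most $h^2$ pairs have the same image. By (9), a constant multiple of this measure dominates the law of the image on the event that $t$ is on the right.

Let $\rho_x$ be the sum of the measures from the two cases and their mirror images, divided by a constant that bounds its mass. This proves the claim, and with it Lemma 2. ∎
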